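# Maximum Entropy RL with Stop and Undo Actions (Exactly) Solves a Dynamics-Robust RL Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained by reinforcement learning (RL) are often deployed under dynamics that differ from those seen in training. Eysenbach and Levine (2022) related maximum entropy (MaxEnt) RL to this problem through a lower bound on the worst-case return. We replace that bound with an identity. Give the agent logarithmic rewards and two extra actions during training, *stop* and *undo*. The optimal MaxEnt value then equals the logarithm of the optimal worst-case return, and every MaxEnt solution yields an optimal robust policy. This holds for stochastic dynamics with a terminal state, all bounded nonnegative rewards, every entropy coefficient, and every positive adversarial budget. The robust set is defined by KL divergences and depends on neither the policy nor the reward. We also determine when the undo action can be dropped, and we give approximation ratios for ordinary MaxEnt RL, including a sharp ratio for deterministic goal-reaching tasks.

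## 1 Introduction

A controller that works in a simulator may fail when a road is blocked or an actuator wears out. Robust RL addresses this by maximizing the return under the worst dynamics in a given set. MaxEnt RL (Ziebart, 2010; Haarnoja et al., 2018) trains without an adversary, but it spreads its probability over many actions, which makes it expensive for an adversary to spoil them all.

Eysenbach and Levine (2022, Theorem 4.2) formalized this intuition by bounding the worst-case return from below with a MaxEnt objective. A lower bound does not show that its maximizer is a good robust policy, since another policy might be far better. Their robust set also changes with the policy. They left two further problems open: relating that set to the usual KL constraints, and handling the dynamics entropy that appears in their reward. Ashlag et al. (2025) later obtained a lower bound for state entropy. They also showed that no reward-independent regularizer, added to the return, reproduces a dynamics-robust objective.

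The main contribution of this paper is an exact equivalence, which holds for the *logarithm* of the robust return. The earlier bound uses Jensen's inequality twice, once over time steps and once over transitions, and each extra action removes one of the two losses. Stopping lets the agent choose how to weight the time steps. Undoing lets it reject a sampled transition, at a price. Neither action is used at deployment. We prove the following results.

- **Exactness.** MaxEnt RL with these two actions gives the optimal value and an optimal policy of a dynamics-robust problem (Theorem 4.1). The robust set contains a standard KL ball, and the reward involves no dynamics entropy. The earlier bound, with a missing factor restored, follows from one particular choice of the new actions.
- **The robust set.** When the training dynamics never terminate, no larger set of Markov dynamics admits the same guarantee (Lemma 4.2).
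- **Ordinary MaxEnt RL.** We give a necessary and sufficient condition for exactness without the undo action (Theorem 4.3). With neither extra action, we compare MaxEnt RL to the best robust policy at every budget (Theorem 4.4).

## 2 Related Work

Robust MDPs with separate constraints at each state-action pair were studied by Iyengar (2005) and Nilim and El Ghaoui (2005). Our robust set couples the actions at each state, so it is *s-rectangular* in the sense of Wiesemann et al. (2013).

For uncertain *rewards*, regularization is known to be exactly equivalent to robustness (Husain et al., 2021; Eysenbach and Levine, 2022; Brekelmans et al., 2022). For uncertain *dynamics*, the guarantees for entropy regularization that we know of are one-sided (Eysenbach and Levine, 2022; Ashlag et al., 2025). Exact equivalences exist for other objectives. Derman et al. (2021) use a regularizer that depends on the value function, and Zhang et al. (2023) use a risk-sensitive criterion. Mai and Jaillet (2021) add an entropy bonus to a robust MDP while keeping the adversary.

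Our proofs draw on several earlier ideas. The logarithmic reward and the change of measure come from Eysenbach and Levine (2022). The stop action is a variational termination time, as in Rudner et al. (2021); Eysenbach et al. (2022) also tighten a variational bound on the log return, in a non-robust setting. The one-dimensional problem in Lemma A.2 is the dual of a KL projection (Honda and Takemura, 2010), and its optimality condition is that of a log-optimal portfolio (Bell and Cover, 1988).

The closest work in technique is Ho et al. (2022, Section 4 and Proposition 3). They compute s-rectangular robust backups by pushing all actions below a common level, using this same dual, and we build our adversary in the same way. Our contribution is to realize the whole multi-step game as one entropy-regularized control problem whose rewards contain no value function, and to derive the consequences for ordinary MaxEnt RL.

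## 3 Preliminaries

States and actions lie in standard Borel spaces, and all functions and kernels are measurable. An episode starts at a fixed state $s_1$ and lasts $T$ steps, or until it enters a terminal state $\bot\ne s_1$. The training dynamics are $p(\cdot\mid s,a)$. Rewards satisfy
$$0\le r_t(s,a,s')\le B,\qquad r_t(s,a,\bot)=0 .$$
An MDP without a terminal state is covered by adding one that $p$ never reaches. This only gives the adversary more options, so our lower bounds apply to the original MDP. For a random initial state, Theorem 4.1 can be applied to each $s_1$ and averaged.

A policy $\pi$ and perturbed dynamics $\tilde p$ may depend on the history $h_t=(s_1,a_1,\dots,s_t)$. We call them Markov if they depend on it only through $(t,s_t)$. The return is
$$J(\pi,\tilde p)=\mathbb E_{\pi,\tilde p}\Big[\sum_t r_t(s_t,a_t,s_{t+1})\Big],$$
and robust RL maximizes $\inf_{\tilde p}J(\pi,\tilde p)$, with $\tilde p$ ranging over a robust set.

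Fix an entropy coefficient $\alpha>0$ and an action prior $\mu(\cdot\mid s)$. The entropy bonus of an action distribution $\nu$ is $-\alpha\,\mathrm{KL}(\nu\|\mu)$. For a uniform prior on a finite set $\mathcal A$, this equals $\alpha\mathcal H[\nu]-\alpha\log|\mathcal A|$. We use the conventions $\log0=-\infty$ and $0\cdot\infty=0$.

**The earlier bound.** Consider finite spaces, positive rewards $r(s,a)$, and no termination. Eysenbach and Levine use the objective and divergence
$$J_{\rm EL}(\pi)=\mathbb E_{\pi,p}\sum_t\Big(\tfrac1T\log r(s_t,a_t)+\mathcal H[p(\cdot\mid s_t,a_t)]+\mathcal H[\pi(\cdot\mid s_t)]\Big),$$
$$d_{\rm EL}(s)=\log\sum_{a,s'}\frac{p(s'\mid s,a)}{\tilde p(s'\mid s,a)} .$$
Their Theorem 4.2 states the lower bound $Te^{J_{\rm EL}(\pi)}$ over the set $\{\tilde p:\mathbb E_{\pi,p}\sum_t d_{\rm EL}(s_t)\le\epsilon\}$.

As printed, this omits a factor $e^{-\epsilon}$. Take two states, two actions, uniform $p$ and $\pi$, and $r\equiv1$. The printed bound is $T4^T$, but under every $\tilde p$ the return is $T$, or $T(1+\log2)$ with the entropy bonus. We therefore compare with the corrected statement
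$$J(\pi,\tilde p)\ \ge\ T\exp\Big(J_{\rm EL}(\pi)-\mathbb E_{\pi,p}\sum_t d_{\rm EL}(s_t)\Big).\tag{1}$$

## 4 MaxEnt RL and Robust Control

We first state the exact equivalence, and then ask how much of it remains without the extra actions. All proofs are in Appendix A.

### 4.1 Exact Robustness to Adversarial Dynamics

We measure a perturbation by a soft maximum, over actions, of KL divergences:
$$k(h_t,a)=\mathrm{KL}\big(p(\cdot\mid s_t,a)\,\|\,\tilde p(\cdot\mid h_t,a)\big),\qquad d(\tilde p;h_t)=\alpha\log\int e^{k(h_t,a)/\alpha}\,\mu(da\mid s_t).$$
The robust set is
$$\mathcal P_\epsilon=\{\tilde p:\ d(\tilde p;h_t)\le\epsilon\text{ for every history }h_t\}.\tag{2}$$
This set is convex. It contains $p$, and also the usual likelihood ball in which $k\le\epsilon$ for every action. A larger $\alpha$ enlarges the set by letting the adversary concentrate its budget on a few actions.

The MaxEnt problem is played under the training dynamics, in *rounds*. In a round at time $t$ and state $s$, the agent draws $a\sim\nu_t(\cdot\mid s)$ and names a weight $f=f_t(s,a)\in[0,1]$. It observes $s'\sim p(\cdot\mid s,a)$ and then draws a decision $z\sim g_t(\cdot\mid s,a,s')$:

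| Decision $z$ | Reward $\bar r$ | What happens next |
|---|---|---|
| undo | $\log(1-f)$ | another round at $(t,s)$ |
| stop | $\log f+\log r_t(s,a,s')$ | the episode ends |
| go | $\log f$ | a round at $(t+1,s')$ |

Each round also earns the entropy bonus $\mathcal H[g_t]-\alpha\,\mathrm{KL}(\nu_t\|\mu)$ and pays a cost $c_t(s)\in[0,\infty]$. The main case is the constant cost $c\equiv\epsilon$. Going to $\bot$, or past time $T$, has value $-\infty$.

A *training policy* is a triple $\sigma=(\nu,f,g)$ such that, at every $(t,s)$, both $\int f_t\,d\nu_t$ and $G_t(s)=\Pr(z\ne\text{undo})$ are positive. The number of rounds at $(t,s)$ is geometric with mean $1/G_t(s)$. We accordingly define the value of $\sigma$ by
$$w_t(s)=\frac{\mathbb E\big[\bar r+\mathcal H[g_t]+\mathbf 1\{z=\text{go}\}\,w_{t+1}(s')\big]-\alpha\,\mathrm{KL}(\nu_t\|\mu)-c_t(s)}{G_t(s)},\tag{3}$$
with $w_{T+1}\equiv-\infty$ and $w_t(\bot)=-\infty$. The objective is $J_{\rm MaxEnt}(\sigma;c)=w_1(s_1)$. At deployment we use the ordinary Markov policy
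$$\pi^\sigma_t(da\mid s)\propto f_t(s,a)\,\nu_t(da\mid s).$$

**Theorem 4.1.** *Let $\alpha>0$ and $\epsilon>0$ be arbitrary.*

*(a) For every training policy $\sigma$, and every $\tilde p$ with $d(\tilde p;h_t)\le c_t(s_t)$ at all histories,*
$$J(\pi^\sigma,\tilde p)\ge\exp J_{\rm MaxEnt}(\sigma;c).$$

*(b) The objective $J_{\rm MaxEnt}(\cdot\,;\epsilon)$ has a maximizer. There is a Markov $p^*\in\mathcal P_\epsilon$ such that every maximizer $\sigma^*$ satisfies*
$$J(\pi,p^*)\ \le\ \exp J_{\rm MaxEnt}(\sigma^*;\epsilon)\ \le\ J(\pi^{\sigma^*},\tilde p)\qquad\text{for all }\pi\text{ and all }\tilde p\in\mathcal P_\epsilon .$$
*In particular, $\pi^{\sigma^*}$ is an optimal robust policy, and*
$$\max_\pi\inf_{\tilde p\in\mathcal P_\epsilon}J(\pi,\tilde p)=\exp\Big(\max_\sigma J_{\rm MaxEnt}(\sigma;\epsilon)\Big).$$

The user chooses the budget $\epsilon$, and it enters training only as a constant cost per round. The reward $\bar r$ requires nothing beyond the observed reward and the agent's own choices.

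The proof shows that the optimal robust values $V_t(s)$, where positive, solve the soft Bellman equation
$$\log V_t(s)=-\epsilon+\alpha\log\int\exp\Big(\frac1\alpha\max_{f\in[0,1]}\mathbb E_p\log\big[(1-f)V_t(s)+f\,r_t+f\,V_{t+1}(s')\big]\Big)\mu(da\mid s),\tag{4}$$
with $V_{T+1}\equiv0$ and $V_t(\bot)=0$. The three terms in brackets correspond to undo, stop and go.

An agent that never undoes, and stops at a uniformly random time, already recovers the earlier bound.

**Corollary 4.1.1.** *Suppose that $p$ never enters $\bot$. For all Markov $\pi$ and $\tilde p$,*
$$\log J(\pi,\tilde p)\ge\log T+\mathbb E_{\pi,p}\sum_{t=1}^T\Big[\frac{\log r_t}T-\frac{T-t+1}T\Big(\alpha\,\mathrm{KL}(\pi_t\|\mu)+d(\tilde p;h_t)\Big)\Big].\tag{5}$$
*In the setting of (1), take $\alpha=1$ and $\mu(a\mid s)\propto e^{\mathcal H[p(\cdot\mid s,a)]}$. Then (5) is at least as strong as (1) for every such $\pi$ and $\tilde p$.*

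The dynamics entropy in the earlier reward therefore amounts to a choice of action prior. A uniform prior removes it.

Our next result shows that $\mathcal P_\epsilon$ is the entire robust set of this objective.

**Lemma 4.2.** *Suppose that $p$ never enters $\bot$. A Markov $\tilde p$ belongs to $\mathcal P_\epsilon$ if and only if $J(\pi^\sigma,\tilde p)\ge\exp J_{\rm MaxEnt}(\sigma;\epsilon)$ for all bounded nonnegative rewards, all training policies, and all starting times and states.*

### 4.2 Robustness of Ordinary MaxEnt RL

We first remove the undo action. Let $V^\circ$ be defined by (4) with $f$ fixed to $1$, and let
$$\pi^\circ_t(da\mid s)\propto\exp\Big(\tfrac1\alpha\mathbb E_p\log[r_t+V^\circ_{t+1}(s')]\Big)\mu(da\mid s).$$

**Theorem 4.3.** *Let $\epsilon>0$. Suppose that $p$ never enters $\bot$, and that $\ell_t\le r_t\le\kappa\ell_t$ whenever $s'\ne\bot$, for constants $\ell_t\ge0$ with $\ell_T>0$. Then $V^\circ=V$ if and only if*
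$$\mathbb E_{s'\sim p(\cdot\mid s,a)}\bigg[\frac{V_t^\circ(s)}{r_t(s,a,s')+V^\circ_{t+1}(s')}\bigg]\le1\qquad\text{for all }t,\text{ all }s\ne\bot,\text{ and }\mu\text{-almost all }a.\tag{6}$$
*In that case $\pi^\circ$ is an optimal robust policy for $\mathcal P_\epsilon$. Condition (6) holds whenever $\epsilon\ge\log\kappa$.*

If reward is paid only at time $T$, the agent always stops there. Then $\pi^\circ$ is the ordinary MaxEnt policy for the reward $\log r_T$, and it is exactly optimal under (6).

We next remove both actions and allow any budget. Here it is natural to give the adversary one budget for the whole episode. Write $C(\pi)=\alpha\,\mathbb E_{\pi,p}\sum_t\mathrm{KL}(\pi(\cdot\mid h_t)\|\mu(\cdot\mid s_t))$, and define
$$\mathcal Q_\epsilon=\Big\{\tilde p:\ \mathbb E_{\pi,p}\sum_tk(h_t,a_t)\le\epsilon+C(\pi)\ \text{ for every }\pi\Big\},\qquad \mathrm{OPT}(\epsilon)=\sup_\pi\inf_{\tilde p\in\mathcal Q_\epsilon}J(\pi,\tilde p).$$
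This set also depends on neither the reward nor the deployed policy. It contains $\mathcal P_{\epsilon/T}$, by inequality (7) in the appendix.

Let $R_t=r_1+\dots+r_t$, and let $R\le R_{\max}$ be the total reward. Let $N$ bound the number of nonzero rewards in an episode under $p$, so that goal-reaching tasks have $N=1$. For $b\ge0$, let $\pi_b$ maximize
$$\mathbb E_{\pi,p}\log(b+R)-C(\pi).$$
For $b>0$, this is ordinary MaxEnt RL with the reward $\log\frac{b+R_t}{b+R_{t-1}}$ and with the running total appended to the state. When $N=1$, the reward is $\log(1+r_t/b)$ and nothing needs to be appended.

**Theorem 4.4.** *Suppose that $R>0$ with positive probability when actions are drawn from $\mu$ and states from $p$.*

*(a) For all $\epsilon\ge0$ and $\delta>0$, there is $b>0$ with $\max_\pi\{\mathbb E_{\pi,p}\log(1+R/b)-C(\pi)\}=\epsilon+\delta$. For this $b$,*
$$\inf_{\tilde p\in\mathcal Q_\epsilon}J(\pi_b,\tilde p)\ \ge\ \frac{e^\delta-1}{\min\{N,\ \log(1+R_{\max}/b)\}}\ \mathrm{OPT}(\epsilon+\delta).$$

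*(b) Suppose that $p$ is deterministic, $N=1$ and $\epsilon>0$. Put $m=e^{\epsilon/\alpha}-1$. Then*
$$\inf_{\tilde p\in\mathcal Q_\epsilon}J(\pi_0,\tilde p)=\mathbb E_{\pi_0,p}\min\{R,\mathrm{OPT}(\epsilon)\}\ \ge\ \Gamma\cdot\mathrm{OPT}(\epsilon),\qquad\Gamma=\min_{0\le y\le1}\frac{m+y^{1+1/\alpha}}{m+y^{1/\alpha}} .$$
*For every $\alpha$ and $\epsilon$, the constant $\Gamma$ is the best possible.*

Take $\delta=\log2$ in part (a). On any goal-reaching task, ordinary MaxEnt RL then does at least as well against budget $\epsilon$ as any policy can do against a budget that is one bit larger.

In part (b), $\alpha=1$ gives $\Gamma=2/\big(1+(1-e^{-\epsilon})^{-1/2}\big)$. For $\epsilon=\log2$ this is $2\sqrt2-2\approx0.83$, whatever the horizon and the numbers of states and actions.

### 4.3 Worked Examples

The first two examples use $\alpha=1$ and a uniform prior.

**A two-armed bandit.** Let the arms pay $2$ and $1$ deterministically. Equation (4) becomes
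$$\tfrac12\max\{1,2/V\}+\tfrac12\max\{1,1/V\}=e^\epsilon .$$
For $\epsilon\ge\log\frac32$, we get $V=\frac32e^{-\epsilon}$, attained by the softmax policy $(\frac23,\frac13)$. For smaller $\epsilon$, we get $V=2/(2e^\epsilon-1)$. The second arm then has $f=0$ and is always undone, so the deployed policy is greedy. Undoing is what allows MaxEnt RL to discard an action when the adversary is weak.

**The value of randomizing.** Take one nonterminal state, $n$ identical actions, and a reward of $1$ at time $T$. The uniform policy guarantees $e^{-\epsilon T}$. Against a deterministic policy, the adversary spends its whole budget on the chosen action and holds the return to $(1+n(e^\epsilon-1))^{-T}$. For $n\ge2$, this is smaller by a factor exponential in $T$.

**Gaussian dynamics.** Let $p(\cdot\mid s,a)$ be Gaussian on $\mathbb R^n$ with identity covariance, and let the adversary shift its mean by $\Delta(s,a)$. The constraint in (2) reads
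$$\int e^{\|\Delta(s,a)\|^2/(2\alpha)}\,\mu(da\mid s)\le e^{\epsilon/\alpha}.$$
It admits every shift of norm at most $\sqrt{2\epsilon}$, as well as larger shifts on a small fraction of the actions. The integral version of $d_{\rm EL}$ is infinite here, even for $\Delta=0$.

### 4.4 Limitations of Analysis

Exactness requires that the adversary be allowed to use the terminal state, and this requirement cannot simply be dropped. Take $T=1$, one action, and two equally likely next states paying $e^x$ and $e^{-x}$. If $\bot$ is forbidden, the robust value is $\cosh x-\sqrt{1-e^{-2\epsilon}}\,|\sinh x|$. Its logarithm has a strict local maximum at $x=0$. The optimal value of a MaxEnt problem whose rewards are affine in $\log r$ is a supremum of affine functions of $x$. It is therefore convex, and cannot equal this logarithm.

The undo action requires resetting to the previous state during training, and we do not analyze sample complexity. Our sets use $\mathrm{KL}(p\|\tilde p)$, so they do not cover balls in the opposite divergence. Finally, Theorem 4.4(a) compares two different budgets, and we do not claim that its constant is optimal.

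## 5 Discussion

We showed that one entropy-regularized problem, posed entirely in the training environment, solves a dynamics-robust problem exactly. Its two parameters have separate roles. The cost per round sets the adversary's budget, and the entropy coefficient sets how unevenly that budget may be spread over actions. Ordinary MaxEnt RL is exact under the conditions of Theorem 4.3, and Theorem 4.4 bounds its loss against an episode-wide budget. Our results are theoretical, and it remains to be tested whether the two extra actions help with function approximation.

## A Proofs

### A.1 Useful Lemmas

We use the chain rule for KL divergence and the following standard variational formulas (Dupuis and Ellis, 1997, Section 1.4). The cases with unbounded $\phi$ follow by truncation and monotone convergence.

**Lemma A.1.** *Let $Q$ be a probability measure.*

*(i) If $\phi$ is extended-real-valued and either bounded above or nonnegative, then*
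$$\log\mathbb E_Qe^\phi=\sup_{P:\ \mathrm{KL}(P\|Q)<\infty}\{\mathbb E_P\phi-\mathrm{KL}(P\|Q)\}.$$
*If $\phi$ is bounded above and $\mathbb E_Qe^\phi>0$, the unique maximizer is $P\propto e^\phi Q$. On a finite set, this gives $\sum_zg(z)\phi(z)+\mathcal H[g]\le\log\sum_ze^{\phi(z)}$, with equality for $g\propto e^\phi$.*

*(ii) For every $P$, we have $\mathrm{KL}(P\|Q)=\sup_{\phi\text{ bounded}}\{\mathbb E_P\phi-\log\mathbb E_Qe^\phi\}$.*

Applying (i) with $\phi=k/\alpha$ shows that every action distribution $\nu$ satisfies
$$\int k(h_t,a)\,\nu(da)\le\alpha\,\mathrm{KL}(\nu\|\mu)+d(\tilde p;h_t).\tag{7}$$

The second lemma collects facts about the KL projection dual credited in Section 2. We include a proof for completeness.

**Lemma A.2.** *Let $P$ be a distribution on states, and let $X\ge0$ be bounded with $X(\bot)=0$. For $u>0$ put*
$$Y_f=1-f+fX/u,\qquad K(u)=\max_{f\in[0,1]}\mathbb E_P\log Y_f .$$

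*(i) The maximum is attained and $K(u)\ge0$. If $u\ge\sup X$, then $K(u)=0$.*

*(ii) If $u<u'$, then $K(u')\le K(u)\le K(u')+\log(u'/u)$. The first inequality is strict when $K(u')>0$.*

*(iii) For any maximizer $f$, we have $\mathbb E_P[1/Y_f]\le1$. The probability measure*
$$Q=Y_f^{-1}P+\big(1-\mathbb E_P[1/Y_f]\big)\delta_\bot$$
*satisfies $\mathrm{KL}(P\|Q)\le K(u)$ and $\mathbb E_QX\le u$.*

*(iv) The weight $f=1$ is a maximizer if and only if $\mathbb E_P[u/X]\le1$.*

*Proof.* (i) The map $f\mapsto\mathbb E_P\log Y_f$ is continuous from $[0,1]$ to $[-\infty,\infty)$. This follows from bounded convergence, together with monotone convergence on $\{X<u\}$ as $f\uparrow1$. The map vanishes at $f=0$. If $u\ge\sup X$, then $Y_f\le1$.

(ii) The upper bound follows from $1-f+fX/u\le(u'/u)(1-f+fX/u')$. For the lower bound, let $f'$ be a maximizer at $u'$, and use $f=f'u/u'$ at $u$. This increases the argument of the logarithm by $f'(1-u/u')\ge0$. If $K(u')>0$, then $f'>0$ and the increase is strict.

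(iii) Since $K(u)\ge0$ and $Y_f$ is bounded, $Y_f>0$ almost surely and $\log Y_f$ is integrable. Fix $f'\in[0,1]$ and put $Z=Y_{f'}/Y_f$. Comparing $f$ with $(1-\theta)f+\theta f'$ gives
$$\mathbb E_P\big[\theta^{-1}\log(1+\theta(Z-1))\big]\le0 .$$
For $\theta\le\frac12$ the integrand is at least $-2\log2$, and it increases to $Z-1$ as $\theta\downarrow0$. Hence $\mathbb E_PZ\le1$.

The choice $f'=0$ gives $\mathbb E_P[1/Y_f]\le1$. The choice $f'=1$ gives $\mathbb E_QX=\mathbb E_P[X/Y_f]\le u$. Finally, $dP/dQ\le Y_f$, so $\mathrm{KL}(P\|Q)\le\mathbb E_P\log Y_f=K(u)$.

(iv) Necessity is part of (iii). For sufficiency, Jensen's inequality gives
$$\mathbb E_P\log(Y_f/Y_1)\le\log\big((1-f)\mathbb E_P[u/X]+f\big)\le0.\qquad∎$$

### A.2 Proof of Theorem 4.1

We prove part (a) by backward induction. For part (b), we construct an adversary and a training policy with matching values.

**Step 1: The lower bound.** Let $U_t(h_t)$ be the expected remaining return of $\pi^\sigma$ under $\tilde p$. We show that $e^{w_t(s_t)}\le U_t(h_t)$. Both sides vanish at time $T+1$ and at $\bot$. The same induction with $\tilde p=p$ gives $e^{w_t}\le TB$, so the expectations in (3) are well defined in $[-\infty,\infty)$.

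Fix $h_t$ with last state $s$. If $c_t(s)$ or $\mathrm{KL}(\nu_t\|\mu)$ is infinite, then $w_t(s)=-\infty$ and there is nothing to prove. Otherwise, (7) shows that $k(h_t,\cdot)$ is $\nu_t$-integrable. Take any $u>U_t(h_t)$, and set
$$X=r_t(s,a,s')+U_{t+1}(h_t,a,s'),\qquad Y=1-f+fX/u,\qquad f=f_t(s,a).$$

Apply Lemma A.1(i) to the decision $z$, with $e^\phi$ equal to $(1-f)u$, $fr_t$ and $fe^{w_{t+1}(s')}$ for undo, stop and go. By the induction hypothesis, these three numbers sum to at most $uY$. Averaging over $a$ and $s'$ gives
$$\mathbb E\big[\bar r+\mathcal H[g_t]+\mathbf 1\{z=\text{go}\}w_{t+1}(s')\big]+(1-G_t(s))\log u\ \le\ \log u+\mathbb E_{\nu_t,p}\log Y .\tag{8}$$

For $\nu_t$-almost every $a$, Lemma A.1(i) and the inequality $\log x\le x-1$ give
$$\mathbb E_p\log Y\le k(h_t,a)+\log\mathbb E_{\tilde p}Y\le k(h_t,a)+f_t(s,a)\big(\mathbb E_{\tilde p}X/u-1\big).$$
Because $\pi_t^\sigma\propto f_t\nu_t$, the last term has $\nu_t$-integral
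$$\Big(\int f_t\,d\nu_t\Big)\big(U_t(h_t)/u-1\big)\le0 .$$
By (7), therefore, $\mathbb E_{\nu_t,p}\log Y\le\alpha\,\mathrm{KL}(\nu_t\|\mu)+c_t(s)$.

Substituting into (8) and comparing with (3), we obtain $G_t(s)w_t(s)\le G_t(s)\log u$. Letting $u\downarrow U_t(h_t)$ completes the induction and proves (a).

**Step 2: The adversary.** We define $V_t$ and $p_t^*$ backward in time, starting from $V_{T+1}\equiv0$ and always setting $V_t(\bot)=0$. Suppose that $V_{t+1}$ is bounded and nonnegative. Fix $s\ne\bot$ and put
$$X(a,s')=r_t(s,a,s')+V_{t+1}(s').$$
Let $K_a(u)$ be given by Lemma A.2 for $P=p(\cdot\mid s,a)$ and $X(a,\cdot)$. Define
$$\Phi(u)=\alpha\log\int e^{K_a(u)/\alpha}\,\mu(da\mid s).$$

*Case 1: $X>0$ with positive probability under $\mu\otimes p$.* By Lemma A.2(i) and (ii), $\Phi$ is finite, continuous and nonincreasing. It is strictly decreasing where positive, and it vanishes for $u\ge\sup X$. Jensen's inequality and the choice $f=\frac12$ give
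$$\Phi(u)\ge\mathbb E_{\mu,p}\log\Big(\frac12+\frac X{2u}\Big)\longrightarrow\infty\qquad\text{as }u\downarrow0 .$$
So $\Phi(u)=\epsilon$ has a unique solution, which lies in $(0,\sup X)$. Call it $V_t(s)$. This equation is (4).

Let $f_t(s,a)$ be the smallest maximizer in Lemma A.2 at $u=V_t(s)$. Let $p_t^*(\cdot\mid s,a)$ be the measure $Q$ in part (iii) of that lemma. Then $d(p^*;h_t)\le\Phi(V_t(s))=\epsilon$.

*Case 2: $X=0$ almost surely under $\mu\otimes p$.* Put $V_t(s)=0$. Let $p_t^*(\cdot\mid s,a)=p(\cdot\mid s,a)$ when $\mathbb E_pX(a,\cdot)=0$. On the remaining actions, which form a $\mu$-null set, let $p_t^*(\cdot\mid s,a)=\delta_\bot$. Then $d(p^*;h_t)=0$.

These choices are measurable. By continuity in $f$, each maximum over an interval of weights is a countable supremum. The event $\{V_t(s)\le x\}$ is $\{\Phi(x)\le\epsilon\}$ for $x>0$. The event $\{f_t(s,a)\le x\}$ says that the maxima over $[0,x]$ and $[0,1]$ agree.

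Thus $p^*\in\mathcal P_\epsilon$, and in both cases
$$\mathbb E_{s'\sim p_t^*(\cdot\mid s,a)}[r_t+V_{t+1}(s')]\le V_t(s)\qquad\text{for every action }a.$$
Backward induction now gives $J(\pi,p^*)\le V_1(s_1)$ for every history-dependent policy $\pi$.

**Step 3: A matching training policy.** We construct $\sigma$ with $w_t=\log V_t$ for the cost $c\equiv\epsilon$. Assume this identity at time $t+1$.

In Case 2, use $\nu_t=\mu$ and $f_t=1$, and always stop. Since $r_t=0$ almost surely, $w_t(s)=-\infty=\log V_t(s)$.

In Case 1, write $u=V_t(s)$, keep $f=f_t$ from Step 2, and take
$$\nu_t\propto e^{K_a(u)/\alpha}\mu,\qquad \big(g_t(\text{undo}),\,g_t(\text{stop}),\,g_t(\text{go})\big)\propto\big((1-f)u,\ fr_t,\ fV_{t+1}(s')\big).$$
The three weights sum to $uY_f$, which is positive almost surely. Where it vanishes, choose $g_t$ arbitrarily.

Since $\Phi(u)=\epsilon>0$, the actions with $K_a(u)>0$ have positive probability. For these actions $f>0$, and $X>0$ with positive probability. Hence $\int f\,d\nu_t>0$ and $G_t(s)>0$, as required of a training policy.

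By the equality case of Lemma A.1(i), the left side of (8) equals $\log u+\int K_a(u)\,\nu_t(da)$. The same equality case gives
$$\int K_a(u)\,\nu_t(da)=\alpha\,\mathrm{KL}(\nu_t\|\mu)+\Phi(u)=\alpha\,\mathrm{KL}(\nu_t\|\mu)+\epsilon .$$
Equation (3) then yields $w_t(s)=\log u$.

**Summary.** By Steps 1 and 2, every training policy satisfies
$$\exp J_{\rm MaxEnt}(\sigma;\epsilon)\le J(\pi^\sigma,p^*)\le V_1(s_1).$$
Step 3 attains equality, so the maximum of $J_{\rm MaxEnt}(\cdot\,;\epsilon)$ is $\log V_1(s_1)$. For any maximizer, the left inequality in (b) is Step 2 and the right one is Step 1. ∎

### A.3 Proof of Corollary 4.1.1

Take $\nu=\pi$ and $f\equiv1$. Never undo, and stop at time $t$ with probability $1/(T-t+1)$. Then $\pi^\sigma=\pi$, round $t$ is reached with probability $(T-t+1)/T$, and the stopping time is uniform on $\{1,\dots,T\}$. By the chain rule, the expected entropies of the stop decisions sum to $\log T$. Theorem 4.1(a) with $c=d$ gives (5).

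For the comparison, fix a state and write $H_a=\mathcal H[p(\cdot\mid s,a)]$. The normalizing constant of $\mu$ cancels in the following sum:
$$\mathrm{KL}(\pi_t\|\mu)+d=-\mathcal H[\pi_t]-\mathbb E_{\pi_t}H_a+\log\sum_ae^{H_a+k(h_t,a)} .$$
By Jensen's inequality,
$$H_a+k(h_t,a)=\mathbb E_p\log\frac1{\tilde p(s'\mid s,a)}\le\log\sum_{s'}\frac{p(s'\mid s,a)}{\tilde p(s'\mid s,a)} .$$
Hence $0\le\mathrm{KL}(\pi_t\|\mu)+d\le d_{\rm EL}(s)-\mathcal H[\pi_t]-\mathbb E_{\pi_t}H_a$. In (5), first replace each weight $(T-t+1)/T$ by $1$, and then apply this upper bound. Each change can only lower the right side, and the result is (1). ∎

### A.4 Proof of Lemma 4.2

Membership implies the bound, by Theorem 4.1(a).

Conversely, suppose that $d>\epsilon$ at some $(t,s)$. By Lemma A.1(i), there is $\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$ and
$$\int k\,d\nu>\epsilon+\alpha\,\mathrm{KL}(\nu\|\mu).$$
By the chain rule, $\int k\,d\nu=\mathrm{KL}(\nu\otimes p\,\|\,\nu\otimes\tilde p)$. Lemma A.1(ii) therefore provides a bounded $\phi(a,s')$ with
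$$\log\mathbb E_{\nu,\tilde p}\,e^\phi<\mathbb E_{\nu,p}\,\phi-\alpha\,\mathrm{KL}(\nu\|\mu)-\epsilon .$$

Start at $(t,s)$, put $r_t=e^\phi\mathbf 1\{s'\ne\bot\}$, and set all other rewards to zero. Let $\sigma$ use $\nu$ and $f=1$, and stop immediately. The right side above equals $J_{\rm MaxEnt}(\sigma;\epsilon)$, because $p$ never enters $\bot$. The left side is at least $\log J(\pi^\sigma,\tilde p)$. So the bound fails for $\tilde p$. ∎

### A.5 Proof of Theorem 4.3

Put $x_T=\ell_T$ and $x_t=\ell_t+e^{-\epsilon}x_{t+1}$, so that every $x_t$ is positive. By backward induction, on nonterminal states,
$$x_t\le r_t+V^\circ_{t+1}\le\kappa x_t,\qquad e^{-\epsilon}x_t\le V^\circ_t\le e^{-\epsilon}\kappa x_t .$$
The ratio in (6) is thus at most $e^{-\epsilon}\kappa$. This proves the last claim of the theorem.

Suppose that $V^\circ_{t+1}=V_{t+1}$. Use the notation of Step 2 above, with $u=V_t^\circ(s)$. The definition of $V^\circ$ says that
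$$\alpha\log\int\exp\Big(\tfrac1\alpha\mathbb E_p\log(X/u)\Big)\,d\mu=\epsilon .$$
We always have $K_a(u)\ge\mathbb E_p\log(X/u)$. So $\Phi(u)=\epsilon$ if and only if $f=1$ is a maximizer for $\mu$-almost every $a$. By Lemma A.2(iv), this is condition (6) at $(t,s)$. Since $V_t(s)$ is the unique solution of $\Phi=\epsilon$, backward induction proves the equivalence.

Under (6), we may run Step 3 with the maximizer $f=1$. It produces an optimal training policy whose deployed policy is $\pi^\circ$. Theorem 4.1(b) shows that $\pi^\circ$ is an optimal robust policy. ∎

### A.6 Proof of Theorem 4.4

Steps 1 and 2 prove part (a). Steps 3 and 4 prove part (b).

**Step 1: The guarantee for $\pi_b$.** For $b>0$, let
$$F(b)=\max_\pi\{\mathbb E_{\pi,p}\log(1+R/b)-C(\pi)\}.$$
The maximum is attained, by backward induction with Lemma A.1(i). For $b<b'$ we have $0\le F(b)-F(b')\le\log(b'/b)$, so $F$ is continuous. It tends to $0$ as $b\to\infty$. Taking $\pi=\mu$ shows that it tends to $\infty$ as $b\downarrow0$. Thus $F(b)=\epsilon+\delta$ has a solution.

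Let $\tilde p\in\mathcal Q_\epsilon$. By the chain rule, the KL divergence between the trajectory laws of $(\pi_b,p)$ and $(\pi_b,\tilde p)$, in that order, is $\mathbb E_{\pi_b,p}\sum_tk\le\epsilon+C(\pi_b)$. Lemma A.1(i) gives
$$\log\big(1+J(\pi_b,\tilde p)/b\big)\ge\mathbb E_{\pi_b,p}\log(1+R/b)-C(\pi_b)-\epsilon=\delta .$$
Therefore $J(\pi_b,\tilde p)\ge(e^\delta-1)b$.

**Step 2: An upper bound for every policy.** Consider the adversary that samples $s_{t+1}$ from $p$, keeps it with probability $(b+R_{t-1})/(b+R_t)$, and otherwise replaces it by $\bot$. Its divergence satisfies
$$k(h_t,a_t)\le\mathbb E_p\log\frac{b+R_t}{b+R_{t-1}} .$$
Summing over $t$ gives $\mathbb E_{\pi,p}\sum_tk\le\mathbb E_{\pi,p}\log(1+R/b)\le F(b)+C(\pi)$ for every $\pi$. So this adversary lies in $\mathcal Q_{\epsilon+\delta}$.

The first $t$ transitions are all kept with probability $b/(b+R_t)$. Hence every policy $\pi$ earns
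$$b\,\mathbb E_{\pi,p}\sum_t\frac{r_t}{b+R_t} .$$
Each summand is at most $\mathbf 1\{r_t>0\}$, and also at most $\log\frac{b+R_t}{b+R_{t-1}}$. It follows that $\mathrm{OPT}(\epsilon+\delta)\le b\min\{N,\log(1+R_{\max}/b)\}$. Together with Step 1, this proves (a).

**Step 3: The exact worst case for deterministic dynamics.** Write $\beta=1/\alpha$. Let $P^\mu$ be the trajectory law of $(\mu,p)$, with expectation $\mathbb E_\mu$. Since $p$ is deterministic, every law on trajectories consistent with $p$ is the law $P^\pi$ of some policy, and $C(\pi)=\alpha\,\mathrm{KL}(P^\pi\|P^\mu)$. By Lemma A.1(i), $P^{\pi_0}\propto R^\beta P^\mu$.

For such a trajectory, let $W=\prod_t\tilde p(\{s_{t+1}\}\mid h_t,a_t)\in[0,1]$. Then $\sum_tk=-\log W$. Lemma A.1(i) gives the first statement below, and nonnegativity of rewards gives the second:
$$\tilde p\in\mathcal Q_\epsilon\iff\mathbb E_\mu W^{-\beta}\le1+m,\qquad\qquad J(\pi,\tilde p)\ge\mathbb E_{\pi,p}[WR].\tag{9}$$

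By continuity, there is $u>0$ with $\mathbb E_\mu\max\{1,R/u\}^\beta=1+m$. Put $x=R/u$ and $W^*=\min\{1,1/x\}$. Since $N=1$, the adversary can realize $W^*$ by redirecting the single rewarded transition to $\bot$ with probability $1-W^*$. This adversary lies in $\mathcal Q_\epsilon$, and against it every policy $\pi$ earns exactly $\mathbb E_{\pi,p}\min\{R,u\}\le u$.

Let $\theta$ be either $x^{\beta+1}$ or $x^{\beta+1}\mathbf 1\{x>1\}$. The convex function $W\mapsto\theta W+\alpha W^{-\beta}$ has derivative $\theta-W^{-\beta-1}$. For both choices of $\theta$, it is minimized over $(0,1]$ at $W^*$. So every $\tilde p\in\mathcal Q_\epsilon$ satisfies
$$\mathbb E_\mu[\theta W]\ge\mathbb E_\mu[\theta W^*]+\alpha\big(\mathbb E_\mu (W^*)^{-\beta}-\mathbb E_\mu W^{-\beta}\big)\ge\mathbb E_\mu[\theta W^*].$$

We combine this with (9). The second choice of $\theta$ shows that the policy with law proportional to $x^\beta\mathbf 1\{x>1\}P^\mu$ guarantees $u$. This law exists because $m>0$. Hence $\mathrm{OPT}(\epsilon)=u$. The first choice of $\theta$ shows that the worst-case return of $\pi_0$ is $\mathbb E_{\pi_0,p}\min\{R,u\}$.

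**Step 4: The ratio and its sharpness.** Let $y=\min\{x,1\}$. Then
$$x^\beta=(x^\beta-1)_++y^\beta,\qquad x^\beta y=(x^\beta-1)_++y^{\beta+1},\qquad\mathbb E_\mu(x^\beta-1)_+=m .$$
It follows that
$$\frac{\mathbb E_{\pi_0,p}\min\{R,u\}}u=\frac{\mathbb E_\mu[x^\beta y]}{\mathbb E_\mu[x^\beta]}=\frac{\mathbb E_\mu[m+y^{\beta+1}]}{\mathbb E_\mu[m+y^\beta]}\ge\Gamma .$$

For sharpness, let $y_*$ attain the minimum that defines $\Gamma$. Take a deterministic bandit with $n$ arms and a uniform prior. One arm pays $(1+nm)^\alpha$, and the others pay $y_*$. Then $u=1$, and the ratio equals
$$\frac{m+\frac1n+(1-\frac1n)y_*^{\beta+1}}{m+\frac1n+(1-\frac1n)y_*^{\beta}},$$
which tends to $\Gamma$ as $n\to\infty$. ∎
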